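# Optimal Transport Duality for the Conditional Bures Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

*The Conditional Kernel Bures (CKB) metric was introduced as a closed-form substitute for class-wise Optimal Transport (OT). For non-Gaussian features the closed form is only a lower bound on the transport cost. In this work, we determine how much of that cost it recovers when the kernel is learned under a Lipschitz constraint. 1) On every compact metric space, it equals Marton's weak transport distance up to the square root of a logarithm, and this factor is optimal. 2) For a log-concave source and an arbitrary target, it recovers the 2-Wasserstein distance up to the same kind of factor, with a dimension-free constant. 3) One learned scalar critic followed by a fixed kernel suffices, whereas every fixed kernel loses a factor of order $\sqrt d$. 4) The learned CKB metric recovers class-wise OT. This holds for arbitrary labels if the kernel sees the label, and for balanced, separated classes if it does not.*

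## 1. Introduction

Conditional distribution matching adapts a classifier by aligning $P^s_{X|Y}$ with $P^t_{X|Y}$. A natural measure of alignment is class-wise OT, which requires one transport problem for each label. Luo and Ren [1] replace these problems by a single Bures distance between conditional covariance operators, extending the kernel Bures metric of Zhang *et al.* [2]. They interpret the result as the OT cost between the conditional distributions.

That interpretation assumes that the embedded features are Gaussian. For a bounded kernel this happens only when the features are constant. What holds in general is Gelbrich's inequality [3], by which the Bures formula is at most the transport cost. Adaptation needs the opposite inequality, since a small loss should imply that the classes are close.

For mean matching the answer is classical. The supremum of the Maximum Mean Discrepancy (MMD) over 1-Lipschitz feature maps is $W_1$, by Kantorovich–Rubinstein duality. In this paper, we prove the corresponding theorem for the Bures formula. The contributions are the following.

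- The learned kernel Bures distance is identified, up to an optimal $\sqrt{\log}$ factor, with a symmetric form of Marton's weak transport distance [4]. No assumption on the distributions is needed.
- For log-concave sources it is shown to control $W_2$ almost linearly, uniformly in the dimension and in the target.
- These results are transferred to the CKB metric, with constants independent of the dimension and of the number of classes. A target risk bound follows.

## 2. Related Work

**Covariance Matching.** The Bures formula in a feature space underlies kernel OT [2] and the Fréchet Inception Distance [5]. Learned covariance features appear in McGan [6] and in the max-sliced Bures distance [7]. Castellanos *et al.* [8] study trace distances between kernel covariance operators and derive statistical rates for the kernel Bures distance. Inverse inequalities for fixed mean embeddings are studied in [9, 10], but Lipschitz mean embeddings can never see more than $W_1$. We know of no earlier identification of the supremum of the Bures formula with a transport cost.

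**Optimal Transport and Sobolev Spaces.** Weak transport costs were introduced by Marton [4], and their Kantorovich duality is developed in [11]. Our proofs connect them to the Bures metric through the Sobolev spaces of Hajłasz [12], from whom we also take the dyadic Lipschitz truncation. The passage to $W_2$ uses the dimension-free estimate of Ambrosio, Bruè and Trevisan [13] and the inequality of Peyre [14]. Peyre's interpolation argument is also the model for our passage from flows to couplings. The logarithmic lower bounds use a martingale form of Dorronsoro's principle [15] that Lipschitz functions are nearly affine at most scales.

## 3. OT Duality for the Kernel Bures Metric

We first fix the distances, then state the duality, and finally examine its sharpness. All proofs are in Section 6.

### 3.1. Preliminary

The feature space $(\mathcal X,\rho)$ is a compact metric space or Euclidean $\mathbb R^d$, and all distributions have finite second moments. We write $Pf=\int f\,dP$ and $\|f\|_P$ for the $L^2(P)$ norm. The letters $c,C$ denote positive absolute constants.

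**Learned Kernel Bures Distance.** For positive trace-class operators on a separable real Hilbert space $\mathcal H$,
$$d_{\rm B}^2(A,B)=\operatorname{tr}\Big(A+B-2\sqrt{\sqrt A\,B\sqrt A}\Big).$$
A kernel with feature map $\phi:\mathcal X\to\mathcal H$ gives the closed form [2]
$$d_\phi^2(P,Q)=\|P\phi-Q\phi\|^2+d_{\rm B}^2(\operatorname{Cov}_P\phi,\operatorname{Cov}_Q\phi).$$
With suprema over all 1-Lipschitz $\phi$, put
$$G(P,Q)=\sup_\phi d_\phi(P,Q),\qquad G_{\rm cov}(P,Q)=\sup_\phi d_{\rm B}(\operatorname{Cov}_P\phi,\operatorname{Cov}_Q\phi).$$

A much smaller family of kernels will suffice. Let $\psi(u)=\sqrt u\cos(\frac\pi2\log_2u)$ on $[\frac12,2]$, and $\psi=0$ elsewhere. Define
$$\Phi(t)=\tfrac15\Big(t,\ \big(2^j\psi(2^{-j}t)\big)_{j\in\mathbb Z}\Big),\qquad G_0(P,Q)=\sup_{f:\mathcal X\to\mathbb R,\ \operatorname{Lip}f\le1}d_{\Phi\circ f}(P,Q).$$
At most two of the $\psi$-coordinates are nonzero at any point, and $|\psi'|^2\le11$. Hence $\Phi$ is 1-Lipschitz. The three suprema satisfy the triangle inequality, and by [3],
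$$\max\{G_0,G_{\rm cov}\}\le G\le W_2 .$$

**Weak Transport.**

**Definition 1** *The symmetric Marton distance is given by*
$$M^2(P,Q)=\inf\ \tfrac12\,\mathbb E\Big[\mathbb E[\rho(X,X')\mid X]^2+\mathbb E[\rho(X,X')\mid X']^2\Big],$$
*where the infimum is over couplings of $X\sim P$ and $X'\sim Q$.*

Thus each point pays the square of its average transport distance. Jensen's inequality gives $W_1\le M\le W_2$.

Finally, put
$$\Lambda_D(t)=t\sqrt{\log(e+D/t)},\qquad\Lambda_D(0)=0.$$
This function is continuous and increasing, and $\Lambda_D(at)\le a\Lambda_D(t)$ for $a\ge1$.

### 3.2. Duality Theorems

**Theorem 1** *Let $\mathcal X$ be a compact metric space of diameter at most $D$. For all distributions $P,Q$ on $\mathcal X$,*
$$\tfrac12G\ \le\ M\ \le\ C\Lambda_D(G_0)\ \le\ C\Lambda_D(G).$$

In this generality $M$ cannot be replaced by $W_2$. If $P$ is uniform on $\{0,1\}$ and $Q$ moves mass $\varepsilon$ from one point to the other, then $W_2=\sqrt\varepsilon$ while $M\le\sqrt2\,\varepsilon$. A condition on the source alone removes this obstruction.

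**Theorem 2** *Let $P$ have density proportional to $e^{-V-U}$ on $\mathbb R^d$, where $V$ is convex with values in $(-\infty,\infty]$ and $0\le U\le b$. Let $\sigma^2$ be its Poincaré constant, so that $\operatorname{Var}_Pf\le\sigma^2\|\nabla f\|_P^2$. For every $Q$,*
$$G\ \le\ W_2\ \le\ Ce^{b/2}\Lambda_\sigma(G_0)\ \le\ Ce^{b/2}\Lambda_\sigma(G),\qquad M\le W_2\le Ce^{b/2}M .$$

In particular, for $P=N(0,I_d)$, any $d$ and any $Q$,
$$G\le W_2\le C\,G\sqrt{\log(e+1/G)}.$$
Mean matching has no such property. If $P$ is uniform on $[0,1]^d$ and $Q$ collapses a subcube of side $r$ to its center, then for fixed $d$ we have $W_1\asymp r^{d+1}$ and $W_2\asymp r^{d/2+1}$.

### 3.3. Sharpness Analysis

**Theorem 3**

*(a) For a sequence $\delta\to0$, there are $P,Q$ on $[0,1]$ with $G\le C\delta$ and $M\ge c\,\delta\sqrt{\log(1/\delta)}$.*

*(b) Let $P$ be uniform on $[0,1]^2$. For a sequence $\delta\to0$, there are $Q\le2P$ with $G\le C\delta$ and*
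$$W_2\ge c\,\delta\sqrt{\log(1/\delta)/\log\log(1/\delta)}.$$

*(c) Let $P=N(0,I_d)$. For every 1-Lipschitz $\phi$, there is $Q$ with $d_\phi\le2$ and $W_2\ge\sqrt d/8$.*

So the factor in Theorem 1 is optimal, and the power of the logarithm in Theorem 2 is optimal. Part (c) shows that a dimension-free bound requires learning the kernel.

## 4. Conditional Distribution Matching

In this section $\mathcal X$ is compact with diameter at most one, and $\mathcal Y$ is a standard Borel space. The two domains share the label marginal $P_Y$. We write $P_y=P^s_{X|Y=y}$ and $Q_y=P^t_{X|Y=y}$.

For a bounded measurable $\phi(x,y)$ that is 1-Lipschitz in $x$, put
$$\mathbf R^s_{XX|Y}=\int\operatorname{Cov}_{P_y}\phi(\cdot,y)\,dP_Y,\qquad \mathbf R^t_{XX|Y}=\int\operatorname{Cov}_{Q_y}\phi(\cdot,y)\,dP_Y .$$
When $\phi$ does not depend on $y$, these are the operators of [1] for a characteristic label kernel [16]. Let $\mathrm{CKB}_X$ be the supremum of $d_{\rm B}(\mathbf R^s_{XX|Y},\mathbf R^t_{XX|Y})$ over such label-free maps. Let $\mathrm{CKB}_{XY}$ be the supremum over all the maps above. Neither contains a mean term.

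We use a quantitative form of the 3-splitting property of [1, 2].

**Definition 2** *A distribution is $\gamma$-splitting if there are three sets, each of probability at least $\gamma$, at mutual distances at least $\gamma$.*

**Theorem 4** *Suppose that every $P_y$ is $\gamma$-splitting. The $Q_y$ are arbitrary, and $C_\gamma$ depends only on $\gamma$.*

*(a) With $\mathcal M^2=\int M^2(P_y,Q_y)\,dP_Y$,*
$$\mathrm{CKB}_{XY}/\sqrt2\ \le\ \mathcal M\ \le\ C_\gamma\Lambda_1(\mathrm{CKB}_{XY}).$$

*(b) Let $P_Y$ be uniform on $K$ classes, and let the supports of $P_1,\dots,P_K$ be at mutual distances at least $\gamma$. Put $\mathcal M_*^2=\min_\tau\frac1K\sum_jM^2(P_j,Q_{\tau(j)})$, the minimum being over permutations. Then*
$$\mathrm{CKB}_{X}/\sqrt2\ \le\ \mathcal M_*\ \le\ C_\gamma\Lambda_1(\mathrm{CKB}_{X}).$$

*(c) If $\mathcal X\subset\mathbb R^d$ and every $P_y$ has a log-concave density, then (a) and (b) hold with $W_2$ in place of $M$.*

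**Corollary 1** *In the setting of Theorem 4 (a), let $\ell$ be a bounded measurable loss with $|\ell(x,y)-\ell(x',y)|\le\rho(x,x')\,(g(x,y)+g(x',y))$ for a measurable $g\ge0$. Then*
$$|\mathbb E^t\ell-\mathbb E^s\ell|\le C_\gamma\,\Lambda_1(\mathrm{CKB}_{XY})\,\big(\mathbb E^sg^2+\mathbb E^tg^2\big)^{1/2}.$$

## 5. Discussions

**What does covariance matching add?**

Class-wise MMD with a learned Lipschitz kernel controls the risk gap through the largest slope of the loss. Corollary 1 replaces this by a root mean square slope. A classifier may therefore be steep near a decision boundary that carries little mass.

**Role of the assumptions.**

Without splitting, the distributions $(p,1-p)$ and $(1-p,p)$ on two points have equal covariances for every kernel. The permutation in Theorem 4 (b) is needed because label-free CKB is invariant under relabeling.

Separation cannot simply be dropped either. On the circle, take three equiprobable classes with densities $p_j(x)=1+\frac12\cos(x-2\pi j/3-\theta)$ relative to the uniform law. Then $\frac13\sum_jp_j=1$ and $\frac13\sum_jp_j(x)p_j(x')=1+\frac18\cos(x-x')$. Hence every label-free $\mathbf R_{XX|Y}$ is independent of $\theta$. This is the known ambiguity of mixtures observed in pairs [17].

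**Limitations.**

The results concern population distances, and they do not address the optimization of the critic or label shift. For log-concave sources, a factor $\sqrt{\log\log}$ remains between Theorems 2 and 3 (b).

## 6. Proofs

### 6.1. Preliminary: Bures Metric and Hajłasz Pairs

**Lemma 1 ([3], [18])** *Let $A,B$ be positive trace-class operators.*

*(a) $d_{\rm B}^2(A,B)$ is the minimum of $\mathbb E\|Z-Z'\|^2$ over centered random vectors with covariances $A$ and $B$.*

*(b) $d_{\rm B}^2(A,B)$ is the supremum of $\sum_i\big(\sqrt{\langle e_i,Ae_i\rangle}-\sqrt{\langle e_i,Be_i\rangle}\big)^2$ over finite orthonormal families $(e_i)$.*

For invertible matrices, (b) is attained by an eigenbasis of the positive matrix $T$ with $TAT=B$. The general case follows by approximation.

By (a), $d_{\rm B}^2$ is jointly convex, and for $E\ge0$,
$$d_{\rm B}^2(A,A+E)\le\operatorname{tr}E,\qquad d_{\rm B}(\operatorname{Cov}_Q\phi,\operatorname{Cov}_Q\phi')\le\|\phi-\phi'\|_Q. \tag{1}$$
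By (b), $d_{\rm B}^2$ is at least the sum of its values on the diagonal blocks of an orthogonal decomposition.

Following [12], call $(f,g)$ a *Hajłasz pair* if $g\ge0$ and
$$|f(x)-f(x')|\le\rho(x,x')\,(g(x)+g(x'))$$
for all $x,x'$ outside a null set of the measures under consideration. Integrate this inequality against a coupling, condition on $X$ and on $X'$, and apply Cauchy–Schwarz. This gives
$$|Pf-Qf|\le\sqrt2\,M(P,Q)\,(Pg^2+Qg^2)^{1/2}. \tag{2}$$

The distance $M$ satisfies the triangle inequality, by Marton's argument. Glue two couplings into a Markov chain $X_1,X_2,X_3$, and write $\rho_{ij}=\rho(X_i,X_j)$. Then
$$\mathbb E[\rho_{13}\mid X_1]\le\mathbb E[\rho_{12}\mid X_1]+\mathbb E\big[\mathbb E[\rho_{23}\mid X_2]\mid X_1\big].$$
The symmetric bound holds given $X_3$, and the inequalities of Jensen and Minkowski complete the argument.

For $u=(u_i)$ with values in $\ell^2$, put
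$$\beta_u^2=\sum_i(\|u_i\|_P-\|u_i\|_Q)^2,\qquad\beta=\sup_{\operatorname{Lip}u\le1}\beta_u .$$

**Lemma 2** *We have $\beta_u\le d_u$, $\ G_{\rm cov}\le\beta$, $\ G\le\sqrt2\beta$, and $\beta\le\sqrt2M$.*

**Proof** The number $\|u_i\|_P$ is the Euclidean length of $(Pu_i,\operatorname{sd}_Pu_i)$. Hence Lemma 1 (b) gives $\beta_u\le d_u$.

Given coordinates $u_i=\langle e_i,\phi\rangle$, center each under whichever of $P,Q$ gives it the smaller variance. Then $|\operatorname{sd}_Pu_i-\operatorname{sd}_Qu_i|\le|\|u_i\|_P-\|u_i\|_Q|$, so $G_{\rm cov}\le\beta$.

For scalar $u$, we have $\|u+t\|_P-\|u+t\|_Q\to Pu-Qu$ as $t\to\infty$. Thus $W_1\le\beta$, and $G^2\le G_{\rm cov}^2+W_1^2\le2\beta^2$.

For the last claim it suffices to consider finitely many coordinates. Put $a_i=\|u_i\|_P$, $b_i=\|u_i\|_Q$ and $\lambda_i=(a_i-b_i)/(a_i+b_i)$, with $0/0=0$. By Cauchy–Schwarz,
$$f=\sum_i\lambda_iu_i^2,\qquad g=\Big(\sum_i\lambda_i^2u_i^2\Big)^{1/2}$$
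form a Hajłasz pair. Moreover $Pf-Qf=\beta_u^2$ and $Pg^2+Qg^2\le\beta_u^2$. Eq. (2) gives $\beta_u\le\sqrt2M$. ∎

### 6.2. Proof of Theorem 1

Kantorovich–Rubinstein duality bounds $|Pf-Qf|$ by $W_1$ for 1-Lipschitz $f$. The key point is that the Bures formula gains the square root of the mass on which $f$ is nonzero.

**Lemma 3** *For every 1-Lipschitz $f$,*
$$|Pf-Qf|\le15\,G_0\sqrt{(P+Q)(f\ne0)} .$$

**Proof** Put $v_j=2^j\psi(2^{-j}f)$, $a_j=\|v_j\|_P$ and $b_j=\|v_j\|_Q$. Lemma 2 gives $\sum_j(a_j-b_j)^2\le25G_0^2$. The identity $\cos^2+\sin^2=1$ gives
$$\sum_j2^{-j}v_j^2=f_+,\qquad\sum_j4^{-j}v_j^2\le2\cdot\mathbf 1_{\{f>0\}}.$$
Therefore
$$|Pf_+-Qf_+|=\Big|\sum_j(a_j-b_j)\,2^{-j}(a_j+b_j)\Big|\le10\,G_0\sqrt{(P+Q)(f>0)}.$$
Add the same bound for $-f$. ∎

**Lemma 4** *Let $\mu$ be a probability measure with $P+Q\le3\mu$, and let $(f,g)$ be a Hajłasz pair with $\|g\|_\mu\le1$. For each $n\ge1$ there is a $2^{n+1}$-Lipschitz function $F_n$ on $\mathcal X$, equal to $f$ almost everywhere on $\{g\le2^n\}$, such that*
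$$|PF_n-QF_n|\le C\sqrt n\,G_0 .$$

**Proof** Discard the exceptional null set. For $k\ge1$, the set $\{g\le2^k\}$ is nonempty and $f$ is $2^{k+1}$-Lipschitz on it. Extend this restriction to a function $F_k$ on $\mathcal X$ with the same constant.

The difference $F_k-F_{k-1}$ is $3\cdot2^k$-Lipschitz and vanishes on $\{g\le2^{k-1}\}$. By Lemma 3,
$$|PF_n-QF_n|\le CG_0\Big(1+\sum_{k=2}^n2^k\sqrt{\mu(g>2^{k-1})}\Big).$$
Since $\sum_k4^k\mu(g>2^{k-1})\le C\|g\|_\mu^2$, Cauchy–Schwarz gives the claim. ∎

**Proof of Theorem 1** Lemma 2 gives $G\le2M$, and $G_0\le G$ gives the last inequality. It remains to bound $M$ in terms of $G_0$.

Both $M$ and $G_0$ satisfy the triangle inequality and are at most $W_2$, so they are $W_2$-continuous. We may therefore assume that $\mu=(P+Q)/2$ has finite support $Z$. Let $H$ be the supremum of $Pf-Qf$ over Hajłasz pairs on $Z$ with $\|g\|_\mu\le1$.

*(i) Bounding $H$.* Take such a pair and $F_n$ from Lemma 4. If $g(x)>2^n$, comparison with a point where $g\le2^n$ gives
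$$|f(x)-F_n(x)|\le D(g(x)+2^n)+2^{n+1}D\le4Dg(x).$$
Hence $\mu|f-F_n|\le4D2^{-n}$, and $H\le C\sqrt n\,G_0+8D2^{-n}$. Optimizing over $n$ gives $H\le C\Lambda_D(G_0)$.

*(ii) From functions to a flow.* A flow is a function $J\ge0$ on ordered pairs of distinct points of $Z$ such that
$$\sum_{x'}\big(J(x,x')-J(x',x)\big)=P(x)-Q(x).$$
Define its load by
$$L_J(x)=\frac1{\mu(x)}\sum_{x'}\rho(x,x')\big(J(x,x')+J(x',x)\big).$$
Then
$$\|L_J\|_\mu=\max_{g\ge0,\ \|g\|_\mu\le1}\ \sum_{x,x'}J(x,x')\,\rho(x,x')\,(g(x)+g(x')).$$
For fixed $g$, linear programming duality identifies the minimum of this sum over flows with the maximum of $Pf-Qf$ over Hajłasz pairs $(f,g)$. The set of admissible $g$ is compact and convex, so the minimax theorem gives $\inf_J\|L_J\|_\mu=H$. The infimum is attained by coercivity. Fix a minimizer $J$.

*(iii) From the flow to couplings.* Let $\mu_t=(1-t)P+tQ$, so that $\mu_t\ge2\min(t,1-t)\,\mu$. For $t$ in a compact subset of $(0,1)$ and small $h>0$, move mass $hJ(x,x')$ from $x$ to $x'$ and leave the rest in place. This couples $\mu_t$ with $\mu_{t+h}$.

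The two conditional mean distances are at most $hL_J\mu/\mu_t$ and $hL_J\mu/\mu_{t+h}$. Thus
$$M(\mu_t,\mu_{t+h})\le\frac{hH}{\sqrt{2\min(t,1-t-h)}}.$$
The triangle inequality and continuity at $t=0,1$ give
$$M(P,Q)\le H\int_0^1\frac{dt}{\sqrt{2\min(t,1-t)}}=2H.$$
Together with (i), this proves the theorem. ∎

### 6.3. Proof of Theorem 2

We use two known results.

**Lemma 5 ([13], the case of nonnegative curvature)** *Let $P$ have a log-concave density. Every bounded Lipschitz $f$ belongs to a Hajłasz pair $(f,g)$ with $\|g\|_P\le C\|\nabla f\|_P$.*

We recall why the constant is absolute. Let $T_t=e^{tL}$ be the reversible diffusion semigroup of $P$. The construction in [13] takes
$$g=C\Big(\sup_t\big|T_t\sqrt{-L}f\big|+\sup_t\big(T_t|\nabla f|^{3/2}\big)^{2/3}\Big).$$
For $t\asymp|x-x'|^2$, the first term controls $|f-T_tf|/\sqrt t$. The second controls $|\nabla T_tf|$ along the segment $[x,x']$, through Wang's dimension-free Harnack inequality. The maximal inequality for symmetric Markov semigroups in $L^2$ and $L^{4/3}$ then bounds $\|g\|_P$.

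**Lemma 6 ([14])** *For absolutely continuous $P,P'$ on $\mathbb R^d$,*
$$W_2(P,P')\le2\sup\{Pf-P'f:\ f\text{ bounded Lipschitz},\ \|\nabla f\|_P\le1\}.$$

The next lemma replaces an arbitrary target by one with bounded density.

**Lemma 7** *For any $P,Q$ on $\mathbb R^d$, there is a probability measure $P'\le2P$ with $W_2(P',Q)\le8G_0(P,Q)$.*

**Proof** For bounded continuous $h$, put $h^c(x')=\inf_x\{h(x)+|x-x'|^2\}$. The set of probability measures $P'\le2P$ is convex and weakly compact, and $h\mapsto Qh^c$ is concave. Kantorovich duality and the minimax theorem give
$$\min_{P'\le2P}W_2^2(P',Q)=\sup_h\Big(Qh^c-\max_{P'\le2P}P'h\Big).$$
Adding a constant to $h$ changes nothing, so assume that $0$ is a $P$-median of $h$. The inner maximum is then $2Ph_+$.

The function
$$f(x')=\inf_x\sqrt{h_+(x)+|x-x'|^2}$$
is 1-Lipschitz and satisfies $h^c\le f^2\le h_+$. The first coordinate of $\Phi$ and Lemma 2 give $\|f\|_Q\le\|f\|_P+5G_0$. Therefore
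$$Qh^c-2Ph_+\le Qf^2-2Pf^2\le50G_0^2 .\qquad∎$$

**Proof of Theorem 2** Write $G_0=G_0(P,Q)$ and take $P'$ from Lemma 7. Then
$$G_0(P,P')\le9G_0,\qquad P+P'\le3P,\qquad|P-P'|\le P.$$
By comparison of densities, Lemma 5 holds for $P$ with a constant $A=Ce^{b/2}\ge1$. Let $f$ be bounded and Lipschitz with $\|\nabla f\|_P\le1/A$. It belongs to a Hajłasz pair with $\|g\|_P\le1$. Lemma 4, applied to $P,P'$ with $\mu=P$, gives
$$|PF_n-P'F_n|\le C\sqrt n\,G_0.$$

The Lipschitz function $h=f-F_n$ vanishes almost everywhere outside $\{g>2^n\}$, a set of probability at most $4^{-n}$. Its gradient vanishes almost everywhere on its zero set. Hence $\|\nabla h\|_P\le1+2^{n+1}2^{-n}=3$. Also $(Ph)^2\le\frac14Ph^2$, so
$$Ph^2\le\tfrac43\operatorname{Var}_Ph\le12\sigma^2 .$$
It follows that $|Ph-P'h|\le P|h|\le4\sigma2^{-n}$.

Optimizing over $n$ gives $|Pf-P'f|\le C\Lambda_\sigma(G_0)$. By Lemma 6,
$$W_2(P,Q)\le W_2(P,P')+8G_0\le CA\,\Lambda_\sigma(G_0).$$

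For the comparison with $M=M(P,Q)$, Lemma 2 gives $W_2(P',Q)\le16M$. Thus $M(P,P')\le17M$, and Eq. (2) gives $|Pf-P'f|\le CM$ for the same functions $f$. Lemma 6 yields $W_2(P,Q)\le CAM$. ∎

### 6.4. Proof of Theorem 3

Parts (a) and (b) share one observation. Let $Q=(1+\alpha s)P$ for functions $\alpha,s$ with $|s|\le1$. Suppose that $u=v+e$, where $P(\alpha sv^2)=0$ and $\|e\|_P\le\|u\|_P$. Then
$$|Qu^2-Pu^2|=|P(\alpha s\,e\,(2u-e))|\le3\|u\|_P\|\alpha e\|_P,$$
and hence
$$\big|\|u\|_P-\|u\|_Q\big|\le3\|\alpha e\|_P. \tag{3}$$
We will take $s$ locally orthogonal to quadratics and $v$ a local affine least-squares fit of $u$.

Given nested grids on $[0,1]$, let $I_ku$ be the piecewise linear interpolant on the $k$-th grid. The functions $\Delta_k=(I_ku-I_{k-1}u)'$ are martingale differences of $u'$, so
$$\sum_k\|\Delta_k\|_2^2\le\|u'\|_2^2 . \tag{4}$$

**Proof of (a)** For $1\le k\le n$, let $X_k=\{i5^{-k}:0<i<5^k,\ 5\nmid i\}$. These sets are disjoint. Each consists of blocks of four equally spaced points, one block in each grid interval of length $5^{1-k}$. On every block let $s$ take the values $\frac13,-1,1,-\frac13$. This vector is orthogonal to quadratics.

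Let $P$ be uniform on each $X_k$, with total masses $m_k$ proportional to $4^{-k}$. Put
$$\delta=5^{-n}\sqrt{m_n},\qquad\alpha=\delta5^k/\sqrt{m_k}\le1\ \text{ on }X_k,\qquad Q=(1+\alpha s)P.$$

Let $e$ be the residual of the blockwise affine fit of a scalar Lipschitz function $u$. If $x\in X_k$ lies in the grid interval $J$ of length $5^{1-k}$, then
$$|u(x)-I_{k-1}u(x)|^2\le5^{1-k}\int_J\Delta_k^2.$$
So the average of $e^2$ over $X_k$ is at most $25^{1-k}\|\Delta_k\|_2^2$. By Eq. (4), $\|\alpha e\|_P\le5\delta\|u'\|_2$. Squaring Eq. (3) and summing over coordinates gives $\beta\le15\delta$. Hence $G\le C\delta$.

For the lower bound, let $z_k$ be piecewise linear on the grid of mesh $5^{-k}$, equal to $5^{-k}s$ on $X_k$ and zero at the other grid points. It is 2-Lipschitz. Put
$$f=\sum_kz_k/\sqrt{m_k},\qquad g=4/\sqrt{m_k}\ \text{ on }X_k .$$
For $j>k$, $z_j$ vanishes on $X_1\cup\dots\cup X_k$. Since $\sum_{j\le k}2/\sqrt{m_j}\le4/\sqrt{m_k}$, the pair $(f,g)$ is a Hajłasz pair, with $Pg^2=Qg^2=16n$.

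For $j<k$, $z_j$ is affine on each block of $X_k$. So on $X_k$ only $z_k$ contributes to $Qf-Pf$, and it contributes $5\delta/9$. Eq. (2) gives $M\ge c\sqrt n\,\delta$. Finally, $n\asymp\log(1/\delta)$. ∎

**Proof of (b)** Let $n\ge2$, $N=2n$ and $r_k=N^{-k}$. Let $E_k$ be the set of $y\in[0,1]$ whose first $k$ digits in base $N$ are even, and put $Y_k=E_k\setminus E_{k+1}$. Then $|E_k|=2^{-k}$ and $|Y_k|=2^{-k-1}$.

The function $s(x)=(\cos2\pi x-4\cos4\pi x)/5$ is orthogonal to quadratics on each interval $[i,i+1]$, $i\in\mathbb Z$. Put $\delta=2^{-n/2}r_n$ and $\alpha_k=\delta2^{k/2}/r_k\le1$ for $k\le n$. Let $Q$ have density
$$1+\sum_{k=1}^n\alpha_k\,s(x/r_k)\,\mathbf 1_{Y_k}(y).$$

For $w\in L^2[0,1]$, let $R_kw$ be the residual after projection onto the functions that are affine on each grid interval of length $r_k$. For Lipschitz $w$,
$$\|R_kw\|_2\le\|w-I_kw\|_2\le\sum_{j\ge k}r_j\|\Delta_{j+1}\|_2.$$
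Eq. (4) and Young's inequality give $\sum_kr_k^{-2}\|R_kw\|_2^2\le4\|w'\|_2^2$.

The uniform laws on $Y_k$ and $E_{n+1}$ give equal mass to each grid interval of length $2r_{k+1}$. They can therefore be coupled within that distance. Let $u$ be vector-valued and 1-Lipschitz. Apply Eq. (3) to each coordinate, with $e(\cdot,y)=R_ku(\cdot,y)$ for $y\in Y_k$, $1\le k\le n$, and $e=0$ elsewhere. We obtain
$$\begin{aligned}\beta_u^2&\le9\sum_k\alpha_k^2\int_{Y_k}\|R_ku(\cdot,y)\|_2^2\,dy\\&\le9\delta^2\sum_kr_k^{-2}\Big(\frac1{|E_{n+1}|}\int_{E_{n+1}}\|R_ku(\cdot,y)\|_2^2\,dy+4r_{k+1}^2\Big)\le45\delta^2 .\end{aligned}$$
Hence $G\le C\delta$.

For the lower bound, take the Lipschitz function
$$f(x,y)=\sum_{k=1}^n2^{k/2}r_k\,s(x/r_k)\,\mathbf 1_{E_k}(y)\sin^2(\pi y/r_k).$$
Its summands have disjoint frequencies in $x$, so $\|\nabla f\|_P^2\le Cn$. Reflection in an interval of $E_k$ exchanges the even and odd values of the next digit, so $\int_{Y_k}\sin^2(\pi y/r_k)\,dy=2^{-k-2}$. Thus $Qf-Pf=n\delta\|s\|_2^2/4$.

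Lemma 5, Eq. (2) and $Q\le2P$ give $W_2\ge M\ge c\sqrt n\,\delta$. Finally, $\log(1/\delta)\asymp n\log n$. ∎

**Proof of (c)** Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the part of the Hermite expansion of degree at most $d$. Since $P\|\nabla\phi\|_{\rm HS}^2\le d$, we have $\|\phi_1\|_P\le1$.

By the Richter–Tchakaloff theorem [19], the integrals of any $m$ integrable functions are reproduced by a positive measure with at most $m$ atoms. Choose $Q$ to match $P$ on $\|\phi_1\|^2$ and on all monomials of degree at most $2d$. It is a probability measure with at most $\binom{3d}{d}+1\le8^d$ atoms. Then $d_{\phi_0}(P,Q)=0$, and Lemma 1 (a) gives
$$d_\phi(P,Q)\le\|\phi_1\|_P+\|\phi_1\|_Q\le2.$$

For any coupling, the Gaussian rate–distortion bound gives
$$d\log8\ \ge\ I(X;X')\ \ge\ \frac d2\log\frac d{\mathbb E|X-X'|^2}.$$
Hence $W_2^2\ge d/64$. ∎

### 6.5. Proof of Theorem 4

Splitting allows covariances to recover means.

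**Lemma 8** *If $\mathcal X$ has diameter at most one and $P$ is $\gamma$-splitting, then $G\le C_\gamma G_{\rm cov}$.*

**Proof** Put $\varepsilon=G_{\rm cov}$. Since $G^2\le\varepsilon^2+W_1^2$ and $W_1\le1$, it suffices to prove $W_1\le C_\gamma\varepsilon$ when $\varepsilon$ is small in terms of $\gamma$.

For 1-Lipschitz $u$ we have $|\operatorname{Var}_Pu-\operatorname{Var}_Qu|\le\varepsilon$. By polarization, whenever $uv=0$,
$$|Pu\,Pv-Qu\,Qv|\le2\varepsilon\operatorname{Lip}(u)\operatorname{Lip}(v). \tag{5}$$
Let $\Omega_1,\Omega_2,\Omega_3$ be the splitting sets, and put $u_i=(\gamma/4-\operatorname{dist}(\cdot,\Omega_i))_+$. These functions have disjoint supports, and $Pu_i\ge\gamma^2/4$. Each mean is determined by the pairwise products, for example
$$(Pu_1)^2=\frac{(Pu_1Pu_2)(Pu_1Pu_3)}{Pu_2Pu_3}.$$
So Eq. (5) gives $|Pu_i-Qu_i|\le C_\gamma\varepsilon$.

Let $f$ be 1-Lipschitz, shifted so that $|f|\le1$. Choose a $2/\gamma$-Lipschitz function $\chi$ with values in $[0,1]$, equal to zero on the support of $u_1$ and to one on that of $u_2$. Apply Eq. (5) to $(f\chi,u_1)$ and to $(f(1-\chi),u_2)$, and divide by $Pu_1$ and $Pu_2$ respectively. Adding gives $|Pf-Qf|\le C_\gamma\varepsilon$. ∎

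**Proof of Theorem 4** Lemmas 2 and 8 and Theorem 1 give, for each pair of conditionals,
$$G_{\rm cov}/\sqrt2\le M\le C_\gamma\Lambda_1(G_{\rm cov}).$$
On $[0,1]$, the function $\Lambda_1(\sqrt t)^2$ is comparable to the concave function $t\log(e/t)$. Put $\mathcal G^2=\int G_{\rm cov}^2(P_y,Q_y)\,dP_Y$. Jensen's inequality gives
$$\mathcal G/\sqrt2\le\mathcal M\le C_\gamma\Lambda_1(\mathcal G). \tag{6}$$

*(a)* We show that $\mathrm{CKB}_{XY}=\mathcal G$. Joint convexity gives $\mathrm{CKB}_{XY}\le\mathcal G$.

Conversely, fix $\eta>0$. By compactness, $\mathcal Y$ has a finite Borel partition such that $P_y$ and $Q_y$ vary by at most $\eta$ in $W_2$ within each cell. In each cell choose a representative label and a feature map attaining its $G_{\rm cov}$ within $\eta$. Place the maps of different cells in orthogonal subspaces.

By Gelbrich's inequality and joint convexity, the covariance averaged over a cell is within $\eta$, in $d_{\rm B}$, of the covariance at its representative. Summing over the blocks gives $\mathrm{CKB}_{XY}\ge\mathcal G-5\eta$. Let $\eta\to0$ and apply Eq. (6).

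*(b)* The first inequality follows from (a), because $\mathrm{CKB}_X$ is unchanged when the target classes are permuted.

Let $A_j$ be the support of $P_j$. Let $U_j$ and $V_j$ be its open neighborhoods of radii $\gamma/4$ and $\gamma/2$. The sets $V_j$ are disjoint. Put
$$\varepsilon_j=\sup_\phi\ d_{\rm B}\Big(\operatorname{Cov}_{P_j}\phi,\ \sum_{i=1}^K\operatorname{Cov}_{Q_i}\phi\Big),$$
where $\phi$ is 1-Lipschitz and vanishes outside $V_j$. A direct sum of such maps, one for each $j$, is $\sqrt2$-Lipschitz. The block inequality from Lemma 1 (b) therefore gives
$$\frac1K\sum_j\varepsilon_j^2\le2\,\mathrm{CKB}_X^2 . \tag{7}$$

Choose a $4/\gamma$-Lipschitz function $\chi_j$ with values in $[0,1]$, equal to one on $U_j$ and zero outside $V_j$. It is constant under $P_j$, so
$$\sum_i\operatorname{Var}_{Q_i}\chi_j\le16\varepsilon_j^2/\gamma^2 . \tag{8}$$
We will twice use the bound $\operatorname{Var}h\ge\Pr(h=0)\,\mathbb Eh^2$, which follows from Cauchy–Schwarz.

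Call a target class $i$ a *resident* of $j$ if $Q_i(V_j)>1/2$. Each target class is a resident of at most one $j$. A nonresident satisfies $Q_i\chi_j^2\le2\operatorname{Var}_{Q_i}\chi_j$.

Let $\phi$ be 1-Lipschitz, shifted so that $\|\phi\|\le1$. Apply the definition of $\varepsilon_j$ to $\chi_j\phi$, which is $(1+4/\gamma)$-Lipschitz. Then remove the nonresidents using Eqs. (1) and (8). This gives
$$d_{\rm B}\Big(\operatorname{Cov}_{P_j}\phi,\ \sum_{i\text{ resident of }j}\operatorname{Cov}_{Q_i}(\chi_j\phi)\Big)\le C_\gamma\varepsilon_j . \tag{9}$$

Take the splitting sets of $P_j$ inside $A_j$, and let $u_1$ be as in Lemma 8. It vanishes outside $U_j$, and $\operatorname{sd}_{P_j}u_1\ge c_\gamma$. We apply Eq. (9) to $u_1$ in two cases.

- Suppose that $j$ has no resident. Then $\varepsilon_j\ge c_\gamma$.
- Suppose that $j$ has exactly one resident $i$, and that $\varepsilon_j$ is small in terms of $\gamma$. Then $Q_i(U_j)\ge\operatorname{Var}_{Q_i}u_1\ge c_\gamma$. Since $1-\chi_j$ vanishes on $U_j$, Eq. (8) gives $\|1-\chi_j\|_{Q_i}\le C_\gamma\varepsilon_j$. Eqs. (1) and (9) now yield $G_{\rm cov}(P_j,Q_i)\le C_\gamma\varepsilon_j$. For larger $\varepsilon_j$ this bound holds because $G_{\rm cov}\le1$.

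There are only $K$ target classes. So the number of indices with two or more residents is at most the number with none, which is at most $C_\gamma\sum_j\varepsilon_j^2$.

Match each index having exactly one resident with that resident, and complete the permutation $\tau$ arbitrarily. By Eq. (7),
$$\frac1K\sum_jG_{\rm cov}^2(P_j,Q_{\tau(j)})\le C_\gamma\,\mathrm{CKB}_X^2 .$$
Eq. (6), applied after this relabeling, proves (b).

*(c)* Theorem 2 gives $M\le W_2\le CM$ for every pair involved. ∎

**Proof of Corollary 1** Apply Eq. (2) for each $y$ and integrate. By Cauchy–Schwarz, the risk gap is at most $\sqrt2\,\mathcal M\,(\mathbb E^sg^2+\mathbb E^tg^2)^{1/2}$. Theorem 4 (a) bounds $\mathcal M$. ∎
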